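# Sharp Contraction Thresholds for the Leader's On-Line ADP Law in a Class of Hierarchical Nonlinear Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the on-line adaptive dynamic programming (ADP) method of Satouri, Kebriaei, Razminia and Yazdanpanah, the leader's strategy is the fixed point of a Nemytskii operator with Lipschitz coefficient $L<1$. A neural network learns it by gradient descent on the squared residual. This paper determines the values of $L$ for which that law works when the leader has several inputs. The state and the other network weights are assumed bounded, and the excitation persistent. The leader's cost weights its own input by the identity and the followers' inputs by positive definite matrices.

Convergence to an exactly representable strategy, with the other weights fixed, is guaranteed if and only if $L\le1/\sqrt2$. An ultimate bound in terms of the approximation error and the leader-follower disagreement exists if and only if $L<0.8893\ldots$, a root of a quartic. Above this root, a sinusoidal disturbance can make the leader's weights diverge exponentially while all other networks are held at their ideal weights. The worst growth rate and the best single-neuron ultimate bound are found exactly.

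## I. Introduction

Adaptive dynamic programming replaces the Hamilton-Jacobi (HJ) equations of a control problem by tuning laws for neural networks (NNs). In [2], an on-line method of this type was developed for nonzero-sum games with simultaneous decisions. In [3], value iteration was applied to games with a leader and several followers.

In [1], a robust one-leader-multi-followers game was treated by letting the followers' critics depend on the leader's action. The leader's stationarity condition then becomes a fixed point equation for a Nemytskii operator. Its solution is unique when the Lipschitz coefficient $L$ is below one [1, Lemma 6], and it is learned by gradient descent on the squared residual. Theorem 7 of [1] asserts uniform ultimate boundedness (UUB) and approximate convergence. The last step of its proof infers UUB of the leader's weights from that of the state and the actor weights. It is therefore natural to ask how much of the range $L<1$ this law can cover.

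Residual gradient descent was proposed in [4] as a stable alternative to temporal-difference learning, which can diverge [4], [5]. In [6], residual gradients were shown to have spurious minima for an objective with many inflection points. In [7], stationary points of the control Bellman residual were characterized. For generalized linear models with a scalar increasing link, the population least-squares risk has no spurious minima under standard assumptions [8]. For vector links, the nonconvexity of least squares was avoided in [9] by using a monotone variational inequality.

The leader's problem in [1] looks favorable in comparison. Its Hamiltonian is strongly convex, and its network is linear in the weights. To the best of our knowledge, neither sharp thresholds nor divergence of the residual gradient have been established in this setting.

Under the assumptions of Sections II and III, the contributions are as follows:

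- The threshold for convergence is $L_1=1/\sqrt2$. Above it, convergence can fail even when all tuning laws of [1] run together, with gains that keep the other weights near their ideal values. For batch training with two leader inputs, no convex $C^1$ loss raises this threshold.
- The threshold for a uniform ultimate bound is $L_2=0.8893\ldots$. Between $L_1$ and $L_2$, the best bound for a single neuron is determined.
- Above $L_2$, the boundedness inference in [1] is false. The worst exponential growth rate is determined, using examples in which the other networks keep their ideal weights.

The examples have three states, one follower and two leader inputs. Their activation functions are smooth and built for the purpose.

Section II states the problem, and Section III gives the definitions. Section IV contains the main results. A numerical example is given in Section V, and Section VI concludes.

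## II. System Model and Problem Formulation

The model is that of [1]. The followers are $1,\dots,N$. The leader is player $N+1$ and has input $\nu\in\mathbb R^\alpha$. The dynamics and running costs are

$$\dot x=f(x)+\sum_jg_j(x)u_j+p(x)\nu+h(x)\omega,$$

$$r_i=Q_i(x)+\sum_ju_j^TR_{ij}u_j+\nu^TS_i\nu-\gamma^2|\omega|^2 .$$

Here $f$ is Lipschitz with $f(0)=0$, and $g_j,p,h$ are bounded. Also $R_{ii},S_i>0$, $R_{ij}\ge0$, and $Q_i\ge\vartheta_i|x|^2$ with $\vartheta_i>0$. All data and activation functions are smooth. Throughout,

$$S_{N+1}=I,\qquad R_{(N+1)j}>0\quad(1\le j\le N).$$

The first condition can be arranged by rescaling $\nu$ before the tuning law is set up.

The critic of follower $j$ is $\hat W_{v_j}^T\phi_{v_j}(x,\nu)$, and the leader's critic is $\hat V_{N+1}=\hat W_{v_{N+1}}^T\phi_{v_{N+1}}(x)$. The policies are

$$\hat u_j=-\tfrac12R_{jj}^{-1}g_j^T\nabla\phi_{v_j}^T\hat W_{a_j},\qquad \hat\omega_i=\tfrac1{2\gamma^2}h^T\nabla\phi_{v_i}^T\hat W_{a_i},\qquad \hat\nu=\hat W_\nu^T\phi_\nu(x).$$

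The control that the leader would prefer follower $j$ to use is $\bar u_j=-\frac12R_{(N+1)j}^{-1}g_j^T\nabla\hat V_{N+1}$. Completing squares shows that the leader's Hamiltonian is $|\nu|^2-2\langle\xi,\nu\rangle+2\Phi$, up to terms independent of $\nu$, where

$$\Phi(x,\nu)=\tfrac12\sum_j\big|R_{(N+1)j}^{1/2}(\hat u_j-\bar u_j)\big|^2\ge0,\qquad \xi=-\tfrac12p^T\nabla\hat V_{N+1}.$$

Gradients of critics are taken in $x$, and gradients of $\Phi$ in $\nu$. The Nemytskii equation of [1] is $\nu=\Xi+\xi$ with $\Xi=-\nabla\Phi$. Its residual and Jacobian are

$$e=\nu+\nabla\Phi-\xi,\qquad J=I+\nabla^2\Phi .$$

With both evaluated at $\hat\nu$, the leader's law is

$$\dot{\hat W}_\nu=-\varrho\,\frac{\partial|e|^2}{\partial\hat W_\nu}=-2\varrho\,\phi_\nu(Je)^T. \tag{1}$$

The contraction condition is $\|\nabla^2\Phi\|\le L$ for all $\nu$, with $0<L<1$. Under it, $e$ has a unique zero $\nu^*$. The goal is to find the values of $L$ for which (1) learns $\nu^*$, or at least stays bounded.

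## III. Preliminary Definitions

**Definition 1 (Run).** A *run* consists of bounded continuous trajectories of the state and of the critic and actor weights on $[0,\infty)$, together with a solution of (1). For some $T_0,\beta>0$ and all $t$, it must satisfy

$$|\phi_\nu(x(t))|\le1,\qquad\int_t^{t+T_0}\phi_\nu\phi_\nu^T\,d\tau\ge\beta I .$$

The run has *parameters* $(L,\varepsilon,\delta)$ if the contraction condition holds at all times and, for a constant matrix $W_\nu$,

$$|\nu^*-W_\nu^T\phi_\nu|\le\varepsilon,\qquad \Phi(x,\nu^*)\le L\delta^2/2 .$$

It is *exact* if $\varepsilon=0$ and the critic and actor weights are constant. It is *single-neuron* if $\phi_\nu$ is scalar and $\phi_\nu(x(t))\equiv1$.

Thus $\varepsilon$ is the approximation error, and $\delta$ measures the disagreement between the leader and the followers at $\nu^*$. Both are finite on every contractive run, because $|\nu^*|\le|e(x,0)|/(1-L)$.

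**Definition 2 (Exact game).** A game with given activation functions is *exact* if it has ideal weights $W_{a_i}=W_{v_i}$ and $W_\nu$ with the following properties at $\nu=W_\nu^T\phi_\nu(x)$. All HJ residuals and $e$ vanish at every state, and the critics are positive definite.

**Definition 3 (Thresholds).** Put $L_1=1/\sqrt2$ and

$$\sigma(L)=\frac{L^4+6L^3+12L^2-6L-9}{6(3+L)} .$$

This has the sign of the increasing function $L^2+4L^2/(3+L)^2-1$. Its only zero in $(0,1)$ is $L_2=0.8893\ldots$.

The plane $\mathbb R^2$ is identified with $\mathbb C$, and $\langle\cdot,\cdot\rangle$ is the real inner product. Put

$$b_L(w)=1+L-Lw,\qquad G_L(w)=\operatorname{Re}b_L(w)-L|b_L(w)|,$$

$$\mathcal A_L=\{w:|w-1|\le1,\ G_L(w)\le0\},\qquad \mathcal D=\{w:\tfrac34|w|^2\le\operatorname{Re}w\}.$$

The set $\mathcal A_L$ is compact and excludes $0$. For $L\ge L_1$ it is nonempty by Lemma 4 below, and we define

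$$m(L)=\min_{w\in\mathcal A_L}\Delta(w),\qquad \Delta(w)=\frac34|w|-\frac{\operatorname{Re}w}{|w|}.$$

## IV. Main Results

Both thresholds come from the following planar calculation.

**Lemma 4.**

1. $G_L\ge\frac12-L^2$ on $\{|w-1|\le1\}$, and $G_L\ge-\sigma(L)$ on $\mathcal D$. Both bounds are attained if $L\ge L_1$.
2. For $L\ge L_1$, $m(L)>0$ if and only if $L<L_2$.
3. If $L>L_1$ and $\delta>m(L)$, there are $\ell\in(0,L)$ and $w$ with $|w-1|<1$, $G_\ell(w)<0$ and $\Delta(w)<\delta$.

*Proof.* On a disc $|b-c|\le r$ with $0<r<c$, we have $2c\operatorname{Re}b\ge|b|^2+c^2-r^2$. Hence

$$\operatorname{Re}b-L|b|\ge\frac{(|b|-Lc)^2+c^2(1-L^2)-r^2}{2c},$$

with equality on the boundary. A boundary point with $|b|=Lc$ exists when $Lc\ge c-r$. The two sets in item 1 correspond to $(c,r)=(1,L)$ and $(1+L/3,\,2L/3)$. Both pairs satisfy $Lc\ge c-r$ for $L\ge L_1$, and item 1 follows by substitution.

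The disc $\mathcal D$ lies in $\{|w-1|\le1\}$, and its nonzero points are exactly those with $\Delta\le0$. So $m(L)>0$ if and only if $G_L>0$ on $\mathcal D$. This gives item 2.

For item 3, note that $\operatorname{Re}b_L>0$ on $\mathcal A_L$. The half of $\mathcal A_L$ with $\operatorname{Im}b_L\ge0$ is therefore a disc intersected with the half-plane $\sqrt{1-L^2}\operatorname{Re}b_L\le L\operatorname{Im}b_L$. This convex set has interior points by item 1, and it contains a minimizer of $\Delta$ by symmetry. Take an interior point near the minimizer, and then take $\ell$ near $L$. ∎

### A. Level 2: Reactions of the Followers

Fix a state, and let $d=\nu-\nu^*\ne0$. Identify a plane containing $d$ and $e$ with $\mathbb C$, so that $d$ is real and positive. Define $w$ by $e=|d|\,b_L(w)$. The next two lemmas describe which values of $w$ the followers can produce.

**Lemma 5.** If $\|\nabla^2\Phi\|\le L$, $\Phi\ge0$ and $\Phi(\nu^*)\le L\delta^2/2$, then

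$$|w-1|\le1,\qquad \tfrac34|w|^2\le\operatorname{Re}w+\frac{\delta}{|d|}|w|. \tag{2}$$

*Proof.* The first inequality restates $|e-d|\le L|d|$. For the second, translate and rescale so that $\nu^*=0$ and $|d|=1$. This replaces $\delta$ by $\delta/|d|$. With $q=\nabla\Phi(0)$, we have $\nabla\Phi(d)=q+L(d-w)$.

We use two standard inequalities, as is done in the interpolation of smooth nonconvex functions [10], [11]. First, a convex function $F$ with $2L$-Lipschitz gradient satisfies [12, Theorem 2.1.5]

$$F(d)\ge F(0)+\langle\nabla F(0),d\rangle+|\nabla F(d)-\nabla F(0)|^2/(4L).$$

Second, $0\le\Phi(\nu-\nabla\Phi(\nu)/L)\le\Phi(\nu)-|\nabla\Phi(\nu)|^2/(2L)$, so

$$|\nabla\Phi|^2\le2L\Phi. \tag{3}$$

Taking $F=L|\nu|^2/2-\Phi$ gives

$$\frac{|q+L(d-w)|^2}{2L}\le\Phi(d)\le\frac{L\delta^2}2+\langle q,d\rangle+\frac L2-\frac L4|w|^2 .$$

Put $t=|q|/L$, so that $t\le\delta$ by (3). Expansion yields

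$$\tfrac34|w|^2-\operatorname{Re}w\le\tfrac12(\delta^2-t^2)+t|w| .$$

If $|w|\ge\delta$, the right side increases in $t\in[0,\delta]$ and is at most $\delta|w|$. If $|w|<\delta$, the first inequality of (2) bounds the left side by $|w|^2/4\le\delta|w|$. ∎

Conversely, interior points of (2) occur, and the Hessian at the same point can be prescribed independently.

**Lemma 6.** Let $0<\ell<L$, $|w-1|<1$, $\delta\ge0$ and $\delta>\Delta(w)$. Let $B$ be a real symmetric $2\times2$ matrix with $\|B\|\le\ell$. Put $b=b_\ell(w)$ and $\mathbf n=w/|w|$. Then there is $P\in C_c^\infty(\mathbb C\setminus\{0\};\mathbb R)$ such that, with $\Psi=\ell|\nu|^2/2+P$,

$$\|\nabla^2\Psi\|\le L,\qquad P(\nu)+\tfrac\ell2|\nu+\delta\mathbf n|^2\ge0 \tag{4}$$

everywhere. Moreover, on a disc $|\nu-1|<r_0$ with $0<r_0<1$,

$$\nu+\nabla\Psi(\nu)=b+(I+B)(\nu-1). \tag{5}$$

*Proof.* Put $t_1=\operatorname{Re}\mathbf n$. The hypotheses allow a choice of $t_0$ with

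$$\max\{0,|w|/4-\delta\}<t_0<t_1-|w|/2 .$$

Choose a smooth function $k$ that vanishes on $(-\infty,t_0]$ and has $0\le k''\le2$. Require $k''$ to have compact support in $(t_0,t_1)$ and integral $|w|$. Then $0\le k'\le\min\{2(t-t_0)_+,|w|\}$, and integration gives

$$0\le k(t)\le\max_{0\le v\le|w|}\big[v(t-t_0)-v^2/4\big].$$

The bracket is at most $\frac12(t+\delta)^2-v(t_0+\delta-|w|/4)$. Hence $k(t)\le\frac12(t+\delta)^2$. The inequality is strict at $t_1$, where the maximizer is $v=|w|$.

Let $\chi$ be a compactly supported smooth cutoff with values in $[0,1]$, equal to one near $0$. Put

$$P_1(\nu)=-\ell\,\chi(\nu/R)\,k(\langle\mathbf n,\nu\rangle).$$

This function vanishes near $0$. It satisfies the second inequality of (4), strictly at $\nu=1$. Since $k$ has bounded slope,

$$\ell I+\nabla^2P_1=\ell(I-\chi k''\mathbf n\mathbf n^T)+O(1/R)$$

uniformly. The norm is therefore at most $L$ for large $R$. For such $R$, also $\nabla P_1=-\ell w$ near $\nu=1$.

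Next let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,-2]$ and to zero on $[-1,\infty)$. Put

$$P_2(\nu)=\tfrac12\,\chi_0\!\Big(\frac{\log|\nu-1|}{K}\Big)\,\big\langle(B-\ell I)(\nu-1),\nu-1\big\rangle .$$

Its support shrinks to the point $1$ as $K\to\infty$, and $\sup|P_2|\to0$. On that support,

$$\ell I+\nabla^2(P_1+P_2)=(1-\chi_0)\ell I+\chi_0B+O(1/K).$$

Thus $P=P_1+P_2$ satisfies (4) and (5) for large $K$. ∎

We shall repeatedly use the following fact. For planar vectors $q\ne0$ and $q'$, a multiple of a reflection gives a symmetric $B$ with $Bq=q'$ and $\|B\|=|q'|/|q|$.

### B. Level 1: Tuning Law of the Leader

**Lemma 7.** Under the hypotheses of Lemma 5:

1. $\langle Jd,e\rangle\ge G_L(w)|d|^2\ge(\frac12-L^2)|d|^2$.
2. If $L\le L_1$ and $d\ne0$, then $\langle Jd,e\rangle>0$.
3. For each $c<-\sigma(L)$ there is $C=C(c,L)$ with $\langle Jd,e\rangle\ge c|d|^2-C\delta^2$.

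*Proof.* Item 1 follows from $|Jd-d|\le L|d|$ and Lemma 4.

For item 2 it suffices to treat $L=L_1$. If $\langle Jd,e\rangle=0$, the proof of Lemma 4 shows that $|e-d|=L|d|$. Now

$$e-d=\int_0^1\nabla^2\Phi(\nu^*+td)\,d\;dt .$$

The integrand is continuous and lies in the ball of radius $L|d|$. By strict convexity of the ball, it is constant. Hence $Jd=e$ and $\langle Jd,e\rangle=|e|^2>0$, a contradiction.

For item 3, the compact sets (2) decrease to $\mathcal D$ as $\delta/|d|\downarrow0$. So there is $r=r(c,L)>0$ such that $G_L(w)\ge c$ whenever $\delta\le r|d|$. Otherwise $|d|<\delta/r$, and item 1 gives the claim with $C=(|c|+\frac12)/r^2$. ∎

Item 1 is a form of the classical angle condition for products of positive operators [13]. The second threshold comes from $\Phi\ge0$, that is, from the leader's quadratic cost on the followers' controls.

**Theorem 8 (Guarantees).** Consider a run with parameters $(L,\varepsilon,\delta)$, and put $Z=\hat W_\nu-W_\nu$. The constants $C,\lambda>0$ below depend only on $L,\varrho,T_0,\beta$.

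1. If $L<L_1$, then
$$\|Z(t)\|\le Ce^{-\lambda t}\|Z(0)\|+C\varepsilon. \tag{6}$$
If $L=L_1$ and the run is exact, then $Z(t)\to0$.
2. If $L_1\le L<L_2$, then (6) holds with $\varepsilon+\delta$ in place of $\varepsilon$. On an exact single-neuron run,
$$\limsup_{t\to\infty}\|Z(t)\|\le\delta/m(L).$$
3. If $L_2\le L<1$, then
$$\limsup_{t\to\infty}t^{-1}\log(1+\|Z(t)\|)\le2\varrho\,\sigma(L).$$

*Proof.* See Appendix A. ∎

**Remark 9.** If $\alpha=1$, then $\langle Jd,e\rangle\ge(1-L)^2|d|^2$, and the same proof gives (6) for all $L<1$. The failures below therefore need a vector input, whereas the simulation in [1] has a scalar one.

For any $\alpha$, deleting $J$ from (1) also gives (6) for all $L<1$, because $\langle d,e\rangle\ge(1-L)|d|^2$. This remedy is the monotone-field idea of [9].

### C. The Main Hierarchical Game

The next lemma embeds a periodic family of potentials in a game. Write $x=(y,z)\in\mathbb C\times\mathbb R$.

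**Lemma 10.** Let $\Phi_s(\nu)>0$ and $p_s\in\mathbb C$ be smooth and $T$-periodic in $s$. Suppose that $\|\nabla^2\Phi_s\|\le L$, and that $\nabla\Phi_s(0)=-\kappa p_s$ with $\kappa\in\{0,\frac1{100}\}$. Put $U_s=\sqrt{2\Phi_s}$.

There is $z_0>0$ such that every sufficiently large $a$ gives an exact game with $N=1$, $\alpha=2$, $\phi_\nu=|y|^2$ and $W_\nu=0$. With ideal critic and actor weights, it satisfies the contraction condition at every state.

With these weights and any $\varrho>0$, a sinusoidal disturbance and the initial state $(1,0)$ give $|y|\equiv1$. With $s=2\varrho t$, and as long as $|z|\le z_0$,

$$\frac{d\hat\nu}{ds}=-\big(I+\nabla^2\Phi_s(\hat\nu)\big)\big(\hat\nu+\nabla\Phi_s(\hat\nu)-\nabla\Phi_s(0)\big), \tag{7}$$

$$\dot z=-az-\kappa+U_s(\hat\nu)+\langle p_s,\hat\nu\rangle. \tag{8}$$

*Proof.* Let $\Gamma=\{|y|=1,z=0\}$ and $r=1/100$. Take a smooth cutoff $\chi$ with values in $[0,1]$ and $|\nabla\chi|\le2/r$. Let it equal one within distance $r$ of $\Gamma$ and zero beyond distance $2r$. Put

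$$V_2(x)=|x|^2-\chi(x)(z^2-2\kappa z).$$

The subtracted term has gradient at most $22r$, so $\langle x,\nabla V_2\rangle\ge|x|^2$. Within distance $r$ of $\Gamma$, $V_2=|y|^2+2\kappa z$.

Choose a smooth function $\psi=\chi_1(|y|)\psi_0(z)$ supported in that inner tube. Here $0\le\chi_1\le1$ and $\chi_1=1$ near $1$. Also $|\psi_0'|\le1$, and $\psi_0(z)=z$ for $|z|\le z_0$. Put $s(y)=T\arg y/(2\pi)$ modulo $T$, and

$$V_1(x,\nu)=V_2(x)-2\psi(x)U_{s(y)}(\nu).$$

The function $s(y)$ is constant along rays. Shrinking the support of $\psi_0$ makes $\langle x,\nabla\psi\rangle$ uniformly small. We may thus assume $\langle x,\nabla V_1(x,0)\rangle\ge|x|^2/2$.

Take $\gamma=1$, $R_{ij}=1$, $S_i=I$, and the dynamics

$$\dot y=-ay+\omega,\qquad \dot z=-az+u+(\partial_z\psi)^2\langle p_{s(y)},\nu\rangle .$$

Use $\phi_{v_i}=V_i$, with ideal weights equal to one. Then $\bar u=-\frac12\partial_zV_2$ and $\hat u=\bar u+(\partial_z\psi)U_{s(y)}(\nu)$. Since $\partial_zV_2=2\kappa$ on the support of $\psi$,

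$$\Phi=(\partial_z\psi)^2\Phi_{s(y)},\qquad e=\nu+(\partial_z\psi)^2\big(\nabla\Phi_{s(y)}(\nu)-\nabla\Phi_{s(y)}(0)\big). \tag{9}$$

Hence the contraction condition holds, and $\nu^*=0$ everywhere.

With $V_1$ and $\hat u$ evaluated at $\nu=0$, define

$$Q_i=a\langle x,\nabla V_i\rangle-\hat u^2-\hat u\,\partial_zV_i-\tfrac14|\nabla_yV_i|^2,\qquad i=1,2. \tag{10}$$

These identities are the two HJ equations at $\nu=0$. Since $|\nabla V_i|\le C|x|$, we have $Q_i\ge|x|^2$ for large $a$. Integration along rays gives $V_i\ge|x|^2/4$. So the game is exact.

Finally, put $\varpi=4\pi\varrho/T$ and $\omega(t)=(a+\mathrm i\varpi)e^{\mathrm i\varpi t}$. Then $y=e^{\mathrm i\varpi t}$ and $s(y)=2\varrho t$ modulo $T$. Equations (7) and (8) follow. ∎

**Theorem 11 (Sharpness).** Let $L_1<L<1$. Each item below holds for some exact game with three states, one follower and two leader inputs, whose Lipschitz coefficient at the ideal weights is at most $L$.

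In that game, every $\varrho>0$ admits a sinusoidal disturbance, an initial state and a nonempty open set of initial values of the tuned weights. From these, the closed loop produces a single-neuron run of the stated kind.

1. Let $\delta>\max\{m(L),0\}$. With critics and actors held at their ideal weights, the run has parameters $(L,0,\delta)$, and $\|Z(t)\|\to1$.
2. Let $L>L_2$, $0<\sigma'<\sigma(L)$ and $\delta>0$. With critics and actors held at their ideal weights, the run has parameters $(L,0,\delta)$, and $\lim_{t\to\infty}t^{-1}\log\|Z(t)\|>2\varrho\sigma'$.
3. Let $\rho>0$, and let all tuning laws of [1, Theorem 7] be active with arbitrary positive learning rates. For suitable gains $F_1^i,F_2^i$, the critic and actor weights stay within $\rho$ of their ideal values. The Lipschitz coefficient stays at most $L$ and $\varepsilon=0$, but $\|Z(t)\|\ge1/2$ for all $t$.

*Proof.* See Appendix B. ∎

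Thus the constants $L_1$, $1/m(L)$ and $\sigma(L)$ in Theorem 8 are optimal, the second for $L_1<L<L_2$.

The threshold $L_2$ is optimal as well, including its endpoint. For $L\ge L_2$, item 1 allows arbitrarily small $\delta$. Replacing $\Phi_s(\nu)$ by $c^2\Phi_s(\nu/c)$ and $p_s$ by $cp_s$ in its proof multiplies both $\delta$ and the error by $c$. Hence no ultimate bound depending only on $L,\varepsilon,\delta,\varrho,T_0,\beta$ exists in this range.

Batch training and a different loss do not remove the first threshold.

**Theorem 12 (Other losses).** In an exact game with ideal critic and actor weights, consider

$$\mathcal E(\hat W_\nu)=\sum_kc_k\,E\big(e(x_k,\hat W_\nu^T\phi_\nu(x_k))\big),\qquad c_k>0 .$$

1. If the Lipschitz coefficient is at most $L_1$ and $E=|\cdot|^2$, every stationary point of $\mathcal E$ is a global minimizer.
2. Let $L_1<L<1$, and let $E:\mathbb R^2\to\mathbb R$ be convex and $C^1$ with unique minimizer $0$. Then there are an exact game with coefficient at most $L$, two states and two weights $c_k$ for which $\mathcal E$ has a local minimum that is not global.

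*Proof.* In item 1, the derivative of $\mathcal E$ in the direction $Z$ is $2\sum_kc_k\langle J_kd_k,e_k\rangle$. By Lemma 7, it vanishes only if every $d_k$ is zero.

For item 2, convexity gives $\langle\nabla E(b),b\rangle>0$ for $b\ne0$. Hence the argument of $\nabla E$ increases by $2\pi$ around the circle $|b|=L_1$. On some quarter of the circle it increases by at least $\pi/2$. Rotate coordinates so that this quarter is $|\arg b|\le\pi/4$. It lies in the disc $|b-1|\le L_1$. By continuity, it contains points $b_1,b_2$ whose unit gradients $q_k=\nabla E(b_k)/|\nabla E(b_k)|$ are orthogonal.

Choose symmetric matrices with $B_kq_k=-(q_1+q_2)/2$ and $\|B_k\|=L_1$. Lemma 6, with $\ell\in(L_1,L)$ and large $\delta$, gives functions $\Psi_k$ satisfying (5) for $(b_k,B_k)$. Apply Lemma 10 with $T=1$, $\kappa=0$, $p_s=1$ and

$$\Phi_s=\cos^2(\pi s)\Psi_1+\sin^2(\pi s)\Psi_2+C,$$

where $C$ makes $\Phi_s$ positive. Take the states $(\pm1,0)$ and $c_k=1/|\nabla E(b_k)|$. By (9), the gradient of $\mathcal E$ at $\hat\nu=1$ is $\sum_k(I+B_k)q_k=0$. Both residuals are affine nearby, so $\mathcal E$ is convex there and has a local minimum. It is not global, because $b_k\ne0$. ∎

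**Remark 13.** Items 2 and 3 of Theorem 11 use $\kappa=0$. Then $p^T\nabla V_2=0$, so $V_1(\cdot,0)$ and $V_2$ also solve the usual coupled HJ equations with value functions of the state alone.

**Remark 14 (Scope).** Theorem 11 does not assert divergence when all networks adapt. The gains in item 3 are chosen in the proof. The gain rule of [1] cannot be applied literally, since it requires a matrix with a zero diagonal block to be positive definite.

Items 1 and 3 stay in a compact set of $(x,\nu)$, on which all activation functions and their derivatives are bounded. In item 2, the follower's reaction grows linearly in $\nu$, as it does for the activations $x_k\nu$ simulated in [1]. Some growth is necessary for divergence, because $|\nabla\Phi|\le M$ implies $\langle Jd,e\rangle\ge(1-L)|d|^2-4M|d|$.

## V. Numerical Example

The mechanism can be checked by hand. Take

$$d=\begin{bmatrix}1\\0\end{bmatrix},\qquad e=\frac12\begin{bmatrix}1\\1\end{bmatrix},\qquad J=\frac12\begin{bmatrix}1&-1\\-1&3\end{bmatrix}.$$

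Then $|e-d|=\|J-I\|=1/\sqrt2$, and $Je=(0,\frac12)^T$ is orthogonal to $d$. The update reduces the residual at the current state but brings the weights no closer to their target. For any $L>L_1$, the disturbance can rotate this configuration so that $\hat\nu(t)=e^{-\mathrm i\varrho t}$ is an attracting solution.

As $L\downarrow L_1$, the set $\mathcal A_L$ shrinks to the points $1+e^{\pm\mathrm i\pi/4}$. The best ultimate bound for exact single-neuron runs therefore jumps from $0$ to $2\delta/\cos(\pi/8)\approx2.16\,\delta$.

For divergence, take $\ell=0.95$ and $b=1.05+0.56\,\mathrm i$, so that $|b|=1.19$. Then $|b-1-\ell/3|^2<0.385<(2\ell/3)^2$, and the corresponding $w$ is interior to $\mathcal D$. Also $\ell|b|-\operatorname{Re}b=0.0805$. For every $L\in(0.95,1)$, Appendix B gives weights growing like $e^{0.161\varrho t}$. For comparison, $2\sigma(0.95)\approx0.176$.

## VI. Conclusion

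The contraction condition $L<1$ makes the leader's fixed point unique, but its residual-gradient law needs more when the input is a vector. Under the stated assumptions, convergence is guaranteed exactly for $L\le1/\sqrt2$, and a uniform ultimate bound exactly for $L<0.8893\ldots$. Removing the Jacobian from the law restores the whole range $L<1$. Whether the complete algorithm of [1] can diverge while its Lipschitz coefficient stays below one is left for future work.

## Appendix A: Proof of Theorem 8

Use the Frobenius norm, and put $Y=Z^T\phi_\nu$. Then $|Y-d|\le\varepsilon$ and $|Je|\le4|d|$. Hence

$$\frac d{dt}\|Z\|^2\le-4\varrho\langle Jd,e\rangle+16\varrho\varepsilon|d|,\qquad\|\dot Z\|\le8\varrho(|Y|+\varepsilon).$$

For $L<L_1$, put $c_0=\frac12-L^2$ and $\bar\varepsilon=\varepsilon$. Otherwise put $c_0=-\sigma(L)$ and $\bar\varepsilon=\varepsilon+\delta$. Lemma 7 and Young's inequality give, for each $c<c_0$,

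$$\frac d{dt}\|Z\|^2\le-4\varrho c|Y|^2+C_c\,\bar\varepsilon^2. \tag{11}$$

If $c_0\le0$, use $|Y|\le\|Z\|$ and Gronwall's inequality, and let $c\uparrow c_0$. This proves item 3.

If $c_0>0$, take $c=c_0/2$ and apply the usual excitation argument. Put $\mathcal I=\int_t^{t+T_0}|Y|^2$. On this interval, the bound on $\dot Z$ gives $\|Z(\tau)-Z(t)\|^2\le C(\mathcal I+\bar\varepsilon^2)$. Therefore

$$\beta\|Z(t)\|^2\le\int_t^{t+T_0}|Z(t)^T\phi_\nu(x(\tau))|^2d\tau\le C(\mathcal I+\bar\varepsilon^2).$$

Integrating (11) now gives, for some $c_1\in(0,1)$,

$$\|Z(t+T_0)\|^2\le(1-c_1)\|Z(t)\|^2+C\bar\varepsilon^2 .$$

Iteration, with (11) on the last partial interval, proves both versions of (6).

Let $L=L_1$, and let the run be exact. By Lemma 7, $\|Z\|$ is nonincreasing, so $(x,d)$ stays in a compact set. On it, the ratio $\langle Jd,e\rangle/|d|^2$ is continuous and positive for $d\ne0$. As $d\to0$, we have $e=Jd+o(|d|)$ uniformly, so the ratio is at least $(1-L)^2-o(1)$. It thus has a positive lower bound. Hence (11) holds with some $c>0$ and $\bar\varepsilon=0$, and $Z\to0$.

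Finally, consider an exact single-neuron run with $L_1\le L<L_2$, so that $\|Z\|=|d|$. Fix $r>\delta/m(L)$. The compact set (2) with $|d|=r$ is disjoint from $\mathcal A_L$, and it contains the sets for all $|d|\ge r$. So $G_L(w)\ge c>0$ whenever $|d|\ge r$, and there $\frac d{dt}|d|^2\le-4\varrho c|d|^2$. This gives $\limsup|d|\le r$. Let $r\downarrow\delta/m(L)$. ∎

## Appendix B: Proof of Theorem 11

**A moving trap.** Take $P,b,B,r_0$ from Lemma 6. Regard $\Lambda=-(I+B)b$ as a complex number, and suppose $\operatorname{Re}\Lambda\ge0$. Put

$$P_s(\nu)=|e^{\Lambda s}|^2P(e^{-\Lambda s}\nu),\qquad\Psi_s=\tfrac\ell2|\nu|^2+P_s .$$

Then $\nabla\Psi_s(\nu)=e^{\Lambda s}\nabla\Psi(e^{-\Lambda s}\nu)$. The Hessian is conjugated by a rotation, so $\|\nabla^2\Psi_s\|\le L$.

Suppose that, for all $s\ge0$,

$$\nabla\Phi_s(\nu)-\nabla\Phi_s(0)=\nabla\Psi_s(\nu)\quad\text{whenever }|e^{-\Lambda s}\nu-1|<r_0. \tag{12}$$

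In the variable $v=e^{-\Lambda s}\hat\nu$, equations (5) and (7) give

$$\frac{dv}{ds}=-\Lambda(v-1)-(I+B)^2(v-1). \tag{13}$$

Thus $|v-1|$ decays at rate at least $\operatorname{Re}\Lambda+(1-\ell)^2$. Every solution with $|\hat\nu(0)-1|<r_0$ remains in the moving disc and satisfies

$$|\hat\nu-e^{\Lambda s}|\le r_0e^{-(1-\ell)^2s}. \tag{14}$$

If the forcing in (8) is bounded by $M$ along these solutions, take $a>M/z_0$. Then $|z|<z_0$ for all time, so (7) remains valid and the state is bounded. This choice of $a$ does not depend on $\varrho$.

**Item 1.** Take $\ell,w$ from Lemma 4(3), and let $b=b_\ell(w)$. Since $0<\operatorname{Re}b<\ell|b|$, there is a symmetric $B$ with $\|B\|\le\ell$ and $Bb=-\operatorname{Re}b$. Then $\Lambda=-\mathrm i\operatorname{Im}b\ne0$. Apply Lemma 6 with the given $\delta$, and put

$$\Phi_s(\nu)=P_s(\nu)+\tfrac\ell2|\nu+\delta e^{\Lambda s}\mathbf n|^2+\tfrac12(L-\ell)\delta^2 .$$

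This family has period $2\pi/|\Lambda|$ and is positive by (4). It satisfies (12) and $\Phi_s(0)=L\delta^2/2$. Use Lemma 10 with $\kappa=1/100$ and $p_s=-100\nabla\Phi_s(0)$. By (14), the forcing in (8) is bounded and $|\hat\nu|\to1$.

**Item 2.** By Lemma 4(1), there are $w$ in the interior of $\mathcal D$ and $\ell<L$ with $-G_\ell(w)>\sigma'$. Apply Lemma 6 with its parameter $\delta$ equal to zero and with $Bb=-\ell|b|$. Then $\Psi\ge0$, $\operatorname{Re}\Lambda>\sigma'$ and $\operatorname{Im}\Lambda\ne0$.

The family $\Psi_s$ is not periodic, so we superpose copies of it at separated scales. Choose an annulus $0<r_1\le|\nu|\le r_2$ that contains the support of $P$ and the disc $|\nu-1|<r_0$. Choose $T$ with

$$T\operatorname{Im}\Lambda\in2\pi\mathbb Z,\qquad r_1e^{T\operatorname{Re}\Lambda}>r_2 .$$

Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,-1]$ and to one on $[0,\infty)$. With the $\delta>0$ of the theorem, define

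$$\Phi_s(\nu)=\frac{L\delta^2}2+\frac\ell2|\nu|^2+\sum_{j\in\mathbb Z}\zeta(s+jT)P_{s+jT}(\nu).$$

The sum is locally finite, is $T$-periodic and vanishes near $\nu=0$. For each $s$, its terms are supported in disjoint annuli. Thus $\Phi_s-L\delta^2/2$ is locally a convex combination of $\ell|\nu|^2/2$ and one $\Psi_{s+jT}$, with coefficients independent of $\nu$. Hence $\Phi_s>0$ and $\|\nabla^2\Phi_s\|\le L$. Only $j=0$ contributes on the moving disc, so (12) holds.

It remains to keep the state bounded while both controls grow. Use Lemma 10 with $\kappa=0$ and

$$p_s=-\sqrt{2\Psi(1)}\;e^{\mathrm is\operatorname{Im}\Lambda}.$$

On the spiral $e^{\Lambda s}$, the two controls cancel up to a bounded term:

$$U_s(e^{\Lambda s})+\langle p_s,e^{\Lambda s}\rangle=\sqrt{L\delta^2+2\Psi(1)|e^{\Lambda s}|^2}-\sqrt{2\Psi(1)}\,|e^{\Lambda s}|\in[0,\delta\sqrt L].$$

By (3), $U_s$ is $\sqrt L$-Lipschitz. With (14), this bounds the forcing in (8) uniformly. So the state is bounded, while $t^{-1}\log|\hat\nu|\to2\varrho\operatorname{Re}\Lambda>2\varrho\sigma'$.

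**Item 3.** Construct $\Psi_s$ as in item 1, with some $L'\in(L_1,L)$ in place of $L$ and any admissible $\delta$. Apply Lemma 10 to $\Phi_s=\Psi_s+C>0$, with $\kappa=0$ and $p_s=1$.

All critic and actor weights are scalars. Their laws in [1] have the form

$$\dot{\hat W}_{v_i}=-\frac{\tau_i\eta_i}{(1+\eta_i^2)^2}\big(\eta_i\hat W_{v_i}+\hat r_i\big),\qquad
\dot{\hat W}_{a_i}=-\theta_i\Big[F_2^i\hat W_{a_i}-\frac{F_1^i\eta_i}{1+\eta_i^2}\hat W_{v_i}+\mathcal R_i\Big].$$

Here $\eta_i=\nabla V_i^T(f+g\hat u+p\hat\nu+h\hat\omega_i)$ and $\hat r_i=Q_i+\hat u^2+|\hat\nu|^2-|\hat\omega_i|^2$. The remainder $\mathcal R_i$ is a polynomial in the weights and in the bounded quantities $\eta_k/(1+\eta_k^2)^2$. Its coefficients are continuous in $(x,\hat\nu)$ and do not involve $a$.

The disturbance still gives $|y|=1$. We show that the set

$$|v-1|\le r_0/2,\qquad|z|\le M/a,\qquad|\hat W_{v_i}-1|\le\rho/2,\qquad|\hat W_{a_i}-1|\le\rho \tag{15}$$

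is forward invariant. We may decrease $\rho$. We then fix $M$, and finally take $a>M/z_0$ large.

On (15), $\partial_zV_2=0$, so $\xi=0$ and $\Phi=\hat W_{a_1}^2\Phi_s$. Hence $\nu^*=0$, and the Lipschitz coefficient is at most $(1+\rho)^2L'\le L$ for small $\rho$. The equation for $v$ is an $O(\rho)$ perturbation of (13). For small $\rho$, it points strictly inward on $|v-1|=r_0/2$.

Choose $M$ larger than the supremum of $|\hat W_{a_1}U_s(\hat\nu)+\operatorname{Re}\hat\nu|$ on (15). This supremum is independent of $M$ and $a$. Then $\dot z$ points strictly inward on $|z|=M/a$.

On (15), $\langle x,\nabla V_2\rangle=2$ and $\langle x,\nabla V_1\rangle=2-2zU_s$. With (10), this gives

$$\eta_i=-2a+O(1),\qquad\hat r_i=2a+O(1),$$

uniformly as $a\to\infty$. Choose $F_2^i=a$ and $F_1^i=-2a^2$. The laws become

$$\dot{\hat W}_{v_i}=-\frac{\tau_i\eta_i^2}{(1+\eta_i^2)^2}\big(\hat W_{v_i}-1+O(1/a)\big),\qquad
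\dot{\hat W}_{a_i}=-\theta_ia\big(\hat W_{a_i}-\hat W_{v_i}+O(1/a)\big).$$

For large $a$, they point strictly inward on the remaining faces of (15), whatever the learning rates. The set is therefore invariant, and $\|Z\|=|v|\ge1/2$ on it. ∎
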